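\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb}

\def\Tr{\mathrm{Tr}}
\def\Re{\mathrm{Re}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\rF{\mathrm{F}}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\mR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\Ups{\Upsilon}
\def\eps{\epsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sinhc}{sinhc}
\DeclareMathOperator{\tanc}{tanc}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{A Sharp Monotonicity Threshold and a Convexity Range of
Quadratic-Exponential Cost Functionals for Linear Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper is concerned with whether a heavier quadratic penalty can lower the
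quadratic-exponential functional (QEF) of a linear quantum stochastic system.
This is impossible classically, but the operator exponential is not monotone.
We consider stable systems with nondegenerate coupling to vacuum fields, in the
invariant Gaussian state, with positive definite weights. Let $r<1$ be the ratio
of the risk sensitivity parameter to its classical $\cH_\infty$ threshold for
the heavier penalty. We show that enlarging the weight or the time horizon
changes the normalised logarithm of the QEF by between $1-r-\frac{r^2}{3(1-r)}$
and $\frac{1}{1-r}$ times the change in the mean square cost, and that both
factors are best possible. Hence, for a given $r<1$, the QEF is monotone for all
such systems if and only if $r\le(3-\sqrt3)/2$. We also prove that the
frequency-domain QEF rate is strongly convex in the transfer function on the
ball $r\le1/2$, and that its tangent plane at any point with $r\le1/9$ lies below
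it on the whole admissible set. The last two constants, which are not claimed to
be optimal, give sufficient conditions of optimality for measurement-based
linear controllers of unrestricted order.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The exponential-of-quadratic cost of classical risk-sensitive control
\cite{J73,W81} has two properties which are usually taken for granted. It
increases with the quadratic penalty, and its growth rate, the
$\cH_\infty$-entropy integral \cite{MG90}, is convex in the closed-loop transfer
function \cite{BB91}. The first property justifies the use of weights as design
parameters. The second turns stationarity into optimality.

For linear quantum stochastic systems, the corresponding cost is the
quadratic-exponential functional (QEF), which bounds tail probabilities
\cite{VPJ17} and worst-case mean square costs \cite{VPJ18}. Vladimirov, Petersen
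and James expressed it through integral operators \cite{VPJ19a} and found a
frequency-domain formula for its growth rate \cite{VPJ19b}. That formula was
later extended to other Gaussian processes \cite{VPJ21}, evaluated in state space
\cite{VP22}, and differentiated to give first-order necessary conditions of
optimality for measurement-based \cite{VJP19} and coherent \cite{VP23}
controllers. The weight of a one-time exponential moment was treated as a
matrix-valued parameter in \cite{VP12}. To our knowledge, neither of the two
classical properties has been established for the QEF. Their usual proofs do not
apply, because the exponential is neither operator monotone nor operator convex
\cite{B97}.

The present paper asks whether a heavier penalty can lower the QEF and, if so, at
what level of risk sensitivity this begins. The answer is stated in terms of the
ratio $r=\theta/\theta_0$ of the risk sensitivity parameter to the classical
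threshold of \cite{VPJ19b}, computed for the heavier penalty. For the stable,
vacuum-driven oscillators of that paper, monotonicity holds, regardless of the
number of modes and the time horizon, whenever
\begin{equation}\label{rstar}
 r\le r_*:=\tfrac{3-\sqrt3}{2}=0.6339\ldots
\end{equation}
For every $r\in(r_*,1)$, it fails for some two-mode oscillator. For a damped
cavity, it fails at $r=0.9$, the ratio used in the numerical example of
\cite{VPJ19b}. The threshold comes from sharp two-sided bounds on the marginal
cost of a penalty, valid for all $r<1$.

We also show that the frequency-domain QEF rate is strongly convex in the
transfer function for $r\le\frac12$. Moreover, on a convex set of transfer
functions, a stationary point with $r\le\frac19$ is the unique minimiser among
all admissible competitors, however large their gain. The largest ratio for which
convexity always holds lies in $[\frac12,r_*]$, and we do not determine it.

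Sections~\ref{sec:sys} and~\ref{sec:QEF} describe the systems and the cost.
Section~\ref{sec:var} computes two variations of the frequency-domain integrand.
Sections~\ref{sec:mono}, \ref{sec:conv} and~\ref{sec:glob} establish
monotonicity, convexity and global optimality in the above ranges.
Section~\ref{sec:ex} proves sharpness of the monotonicity bounds through
examples, and Section~\ref{sec:conc} concludes.

\section{Open quantum harmonic oscillators}\label{sec:sys}

An open quantum harmonic oscillator (OQHO) has a vector $X$ of $n$ self-adjoint
variables with $[X,X^\rT]=2i\Theta$, where $\Theta$ is real, antisymmetric and
nonsingular. They obey the quantum stochastic differential equation \cite{HP84}
\[
 \rd X=AX\rd t+B\rd W .
\]
Here, $W$ is a quantum Wiener process of even dimension $m$ with the Ito matrix
$I_m+iJ$, where
\[
 J:=\bJ\otimes I_{m/2},\qquad
 \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
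\]
Real matrices $A$, $B$ come from a quadratic Hamiltonian and linear coupling
operators exactly when they satisfy the physical realizability condition
\cite{JNP08}
\begin{equation}\label{PR}
 A\Theta+\Theta A^\rT+BJB^\rT=0.
\end{equation}
As in \cite{VPJ19b}, we assume that
\begin{equation}\label{ass}
 A\ \text{is Hurwitz},\qquad \det(BJB^\rT)\ne0.
\end{equation}
Throughout, the input fields are in the vacuum state and the system is in its
invariant zero-mean Gaussian state. The matrix $\Sigma:=\Re\,\bE(XX^\rT)\succ0$
then solves $A\Sigma+\Sigma A^\rT+BB^\rT=0$.

\section{Quadratic-exponential cost functional}\label{sec:QEF}

For a real weighting matrix $\Pi\succ0$ and $\theta,T>0$, the QEF is
\[
 \Xi_{\theta,T}:=\bE\re^{\frac\theta2Q_T},\qquad
 Q_T:=\int_0^TX(t)^\rT\Pi X(t)\rd t,
\]
and the mean square cost is $\bE Q_T=T\,\Tr(\Pi\Sigma)$. The transfer function
$F(s):=\sqrt\Pi(sI_n-A)^{-1}B$ gives the spectral functions
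\[
 \Phi(\lambda):=F(i\lambda)F(i\lambda)^*,\qquad
 \Psi(\lambda):=F(i\lambda)JF(i\lambda)^*
\]
and the classical threshold $\theta_0:=\|F\|_\infty^{-2}$.

Let $\cP_T$, $\cL_T$ be the compressions to $L^2([0,T],\mathbb C^n)$ of the
convolution operators with the symbols $\Phi$, $\Psi$. The operators
$\cP_T\pm i\cL_T$ are positive semi-definite with continuous kernels, and hence
are of trace class. Also, $\Tr\cP_T=\bE Q_T$ and $\|\cP_T\|\le1/\theta_0$.

We use two known results, and only for $\theta<\theta_0$. The first
\cite{VPJ19a}, \cite[Section~7]{VPJ21} is the Fredholm determinant formula
\begin{equation}\label{Xi}
 \ln\Xi_{\theta,T}
 =-\tfrac12\ln\det\big(\cos(\theta\cL_T)-\theta\cP_T\sinc(\theta\cL_T)\big),
\end{equation}
where $\sinc z:=\frac{\sin z}{z}$. The second \cite[Theorem~1]{VPJ19b},
\cite[Theorem~8.1]{VPJ21} is that $\frac1T\ln\Xi_{\theta,T}$ converges, as
$T\to+\infty$, to
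\begin{equation}\label{Ups}
 \Ups(F):=-\tfrac1{4\pi}\int_\mR
 \ln\det\big(\cos(\theta\Psi)-\theta\Phi\sinc(\theta\Psi)\big)\rd\lambda .
\end{equation}

In control problems \cite{VJP19,VP23}, the integral (\ref{Ups}) is the objective,
with $\theta$ fixed and $F$ the closed-loop transfer function. We therefore take
(\ref{Ups}) as the definition of $\Ups(F)$ for any $F\in\cH_2\cap\cH_\infty$,
with $m$ columns and any number of rows, which is \emph{admissible} in the sense
that
\begin{equation}\label{adm}
 \theta\operatorname*{ess\,sup}_{\lambda\in\mR}
 \lambda_{\max}\big(\Phi(\lambda)\tanc(\theta\Psi(\lambda))\big)<1,
\end{equation}
where $\tanc z:=\frac{\tan z}{z}$. This holds if $\theta\|F\|_\infty^2<1$.

\section{Variations of the frequency-domain integrand}\label{sec:var}

We write $\|\cdot\|$, $\|\cdot\|_\rF$, $\|\cdot\|_1$ for the operator, Frobenius
and trace norms of matrices, $\langle M,N\rangle:=\Tr(M^*N)$, and
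$|x|_M^2:=x^*Mx$. Removable singularities of scalar functions are filled in by
continuity. Put
\[
 \sinhc h:=\tfrac{\sinh h}{h},\quad k(h):=h\coth h,\quad \ell(h):=\ln\sinhc h .
\]
For real $h$, we have $1\le k(h)\le1+h^2/3$ and $\ell'(h)=(k(h)-1)/h$, so that
$|\ell'(h)|\le|h|/3$.

Let $\sigma$ be a Hermitian matrix with $\sigma^2=I$, and let
$\pi_\pm:=\frac12(I\pm\sigma)$. With a rectangular complex matrix $N$, associate
\[
 P:=NN^*,\quad H:=N\sigma N^*,\quad G:=N^*N,\quad K:=\sigma G .
\]
Note that $P\succeq\pm H$. Call $N$ admissible if $P\prec k(H)$. In this case, put
$\Omega:=(k(H)-P)^{-1}$ and
\begin{align}
 f(N)&:=-\ln\det(\cosh H-P\sinhc H)\nonumber\\
 &\phantom{:}=\ln\det\Omega-\Tr\,\ell(H).\label{f}
\end{align}
With $\sigma=iJ$, the condition (\ref{adm}) makes $\sqrt\theta F(i\lambda)$
admissible for almost all $\lambda$, and
\begin{equation}\label{Upsf}
 \Ups(F)=\tfrac1{4\pi}\int_\mR f(\sqrt\theta F(i\lambda))\rd\lambda .
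\end{equation}

The nonzero eigenvalues of $K$ are those of $H$ and hence are real. Since
$K^j=\sigma N^*H^{j-1}N$ for $j\ge1$, any function $\varphi$, holomorphic near
$\mR$, satisfies
\begin{gather}
 \varphi(K)=\varphi(0)I+\sigma N^*\tfrac{\varphi(H)-\varphi(0)I}{H}N,
 \label{calc}\\
 N\varphi(K)=\varphi(H)N,\qquad \varphi(K)\sigma=\sigma\varphi(K^*).
 \label{calc2}
\end{gather}
In particular, $I-\sigma\tanh K=I-N^*k(H)^{-1}N$. For admissible $N$, this matrix
has the inverse $\Gamma:=I+N^*\Omega N$, and
\begin{equation}\label{Gam}
 \Gamma N^*=N^*\Omega k(H),\qquad N\Gamma N^*=k(H)\Omega k(H)-k(H).
\end{equation}
Now let
\[
 D:=\cosh K-\sigma\sinh K=\pi_+\re^{-K}+\pi_-\re^K=\Gamma^{-1}\cosh K .
\]
Since $\det\Gamma^{-1}=\det(I-Pk(H)^{-1})$ and $\det\cosh K=\det\cosh H$, the
function $f$ depends on $N$ only through $G$:
\begin{equation}\label{g}
 f(N)=g(G):=-\ln\det D .
\end{equation}
If $\|N\|^2\le r<1$, then $N$ is admissible, $\|H\|\le r$, and
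\begin{equation}\label{bounds}
 \tfrac{3}{3+r^2}I\preceq\Omega\preceq(k(H)-rI)^{-1}\preceq\tfrac1{1-r}I,
 \qquad \Gamma\preceq\tfrac1{1-r}I .
\end{equation}

\begin{lem}\label{lem:var}
Let $N$ be admissible and $E$ Hermitian. Put $E_u:=\re^{-uK^*}E\re^{uK}$ and
$R_\pm:=\pm D^{-1}\pi_\pm D\sigma$. Then
\begin{align}
 g(G+\eps E)={}&g(G)+\eps\Tr(YE)\nonumber\\
 &+\eps^2\!\!\int_{-1<v<u<1}\!\!\Tr(R_-E_uR_+E_v)\rd u\rd v+O(\eps^3),
 \label{exp}
\end{align}
where the Hermitian matrix $Y$ is given by
\begin{align}
 Y&:=\tfrac12\int_{-1}^1\re^{uK}R\re^{-uK^*}\rd u,\label{Y}\\
 R&:=R_++R_-=\sech(K)\Gamma\sech(K^*)-\tanh(K)\sigma.\label{R}
\end{align}
\hfill$\square$
\end{lem}
\begin{pf}
The matrix $U_u:=\re^{-uK}\re^{u(K+\eps\sigma E)}$ solves
$\partial_uU_u=\eps\sigma E_uU_u$. Let $D_\eps$ be the matrix $D$ for $G+\eps E$.
In terms of the complementary idempotents $\varpi_\pm:=D^{-1}\pi_\pm D$,
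\begin{align*}
 D^{-1}D_\eps&=\varpi_+U_{-1}+\varpi_-U_1\\
 &=\big(I+\varpi_-(U_1U_{-1}^{-1}-I)\big)U_{-1}.
\end{align*}
Here, $\ln\det U_{-1}=-\frac\eps2\int_{-1}^1\Tr(\sigma E_u)\rd u$, and the Dyson
series gives
\[
 U_1U_{-1}^{-1}-I=\eps\!\int_{-1}^1\!\sigma E_u\rd u
 +\eps^2\!\int_{v<u}\!\sigma E_u\sigma E_v\rd u\rd v+O(\eps^3).
\]
The coefficients of $\eps$ and $\eps^2$ in $-\ln\det(D^{-1}D_\eps)$ are therefore
$\frac12\int_{-1}^1\Tr((\varpi_+-\varpi_-)\sigma E_u)\rd u$ and
$-\int_{v<u}\Tr(\varpi_-\sigma E_u\varpi_+\sigma E_v)\rd u\rd v$. This proves
(\ref{exp}). The second equality in (\ref{R}) holds because left multiplication
by $D$ turns each side into $\sigma D\sigma=\cosh K^*-\sigma\sinh K^*$.
\hfill$\blacksquare$
\end{pf}

The first variation was computed in other coordinates in \cite{VJP19,VP23}. The
form (\ref{Y}), (\ref{R}) allows its sign to be studied.

\section{Monotonicity with respect to the penalty}\label{sec:mono}

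Consider the decreasing function
\begin{equation}\label{mu}
 \mu(r):=1-r-\tfrac{r^2}{3(1-r)}=\tfrac{1-2r+\frac23r^2}{1-r},\qquad 0\le r<1,
\end{equation}
which vanishes at the point $r_*$ in (\ref{rstar}).

\begin{lem}\label{lem:grad}
If $\|N\|^2\le r$ with $0<r<1$, then
$\mu(r)I\preceq Y\preceq\frac1{1-r}I$.\hfill$\square$
\end{lem}
\begin{pf}
Fix a vector $x$, and put $z:=k(H)^{-1}N\sigma x$ and
\[
 c_u:=\cosh(uK^*)\sech(K^*)x,\qquad s_u:=\sinh(uK^*)\sech(K^*)x .
\]
By (\ref{calc}), $x^*\tanh(K)\sigma x=|z|^2_{k(H)}$. The terms of (\ref{Y})
which are odd in $u$ integrate to zero, so that
\begin{equation}\label{xYx}
 x^*Yx=\int_0^1\big(|c_u|_\Gamma^2-|s_u|_\Gamma^2\big)\rd u-|z|_{k(H)}^2 .
\end{equation}

\emph{Lower bound.} The adjoint of (\ref{calc}) gives
$s_u=N^*\frac{\sinh(uH)}{\sinh H}z$. Hence
$|s_u|_\Gamma^2\le\frac r{1-r}u^2|z|^2$ for $0\le u\le1$. Similarly,
\[
 c:=\int_0^1c_u\rd u=k(K^*)^{-1}x=x-N^*\ell'(H)z,\qquad N\sigma c=z .
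\]
Put $y:=Nc$. By Jensen's inequality and (\ref{bounds}),
$\int_0^1|c_u|_\Gamma^2\rd u\ge|c|^2+|y|_\Omega^2\ge|c|^2+\frac34|y|^2$.
With $\kappa:=1+\frac r{3(1-r)}$, we obtain
\begin{equation}\label{low1}
 x^*Yx\ge|c|^2-\kappa|z|^2+\tfrac34|y|^2-\tfrac13|Hz|^2 .
\end{equation}
Define $\delta,d\ge0$ by
\[
 \delta^2:=c^*(rI-\sigma G\sigma)c=r|c|^2-|z|^2,\qquad d^2:=|y|^2+\delta^2 .
\]
Since $Hz=ry-N(rI-\sigma G\sigma)c$ and $0\preceq rI-\sigma G\sigma\preceq rI$,
\[
 |Hz|\le r(|y|+\delta)\le\sqrt2\,rd .
\]
Write $\mu:=\mu(r)=1-\kappa r$. Then
\[
 |c|^2-\kappa|z|^2=\mu|c|^2+\kappa\delta^2=\tfrac\mu r|z|^2+\tfrac1r\delta^2 .
\]
Both $\kappa$ and $1/r$ exceed $1$, so (\ref{low1}) implies
\begin{equation}\label{low2}
 x^*Yx\ge\max\big(\mu|c|^2,\tfrac\mu r|z|^2\big)
 +\big(\tfrac34-\tfrac23r^2\big)d^2 .
\end{equation}
If $\mu<0$, this is at least $\mu|x|^2$, because $|z|^2\le r|x|^2$. If $\mu\ge0$,
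then $r<\frac23$ and $\mu r\le r(1-r)\le\frac14$. Moreover,
\begin{align*}
 |x|^2-|c|^2&=2\Re(y^*\ell'(H)z)+|N^*\ell'(H)z|^2\\
 &\le\big(\tfrac{2\sqrt2}3r+\tfrac29r^3\big)d^2\le\tfrac65rd^2 .
\end{align*}
Hence (\ref{low2}) gives
$x^*Yx-\mu|x|^2\ge(\frac34-\frac8{27}-\frac3{10})d^2\ge0$.

\emph{Upper bound.} Fix $u\in[0,1]$ and put
$\gamma(h):=\frac{\cosh h-\cosh(uh)}{\sinh h}$, so that
$0\le\gamma(h)/h\le\frac12$. Then $c_u=x-N^*k(H)^{-1}\xi$, where
$\xi:=\gamma(H)N\sigma x$, and (\ref{Gam}) yields
\[
 |c_u|_\Gamma^2=|x|^2+|Nx-\xi|_\Omega^2-|\xi|^2_{k(H)^{-1}} .
\]
The product of $N-\gamma(H)N\sigma$ and its adjoint is
$P+\gamma(H)P\gamma(H)-2H\gamma(H)\preceq rI$. Therefore,
$|c_u|^2_\Gamma\le(1+\frac r{1-r})|x|^2$. The remaining terms in (\ref{xYx}) are
nonpositive.\hfill$\blacksquare$
\end{pf}

Integration of the gradient $Y$ along a line segment shows that, whenever
$0\preceq G_1\preceq G_2\preceq rI$,
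\begin{equation}\label{gdiff}
 \mu(r)\Tr(G_2-G_1)\le g(G_2)-g(G_1)\le\tfrac{\Tr(G_2-G_1)}{1-r}.
\end{equation}

\begin{thm}\label{th:mono}
Suppose the OQHO satisfies (\ref{ass}) and is in the invariant Gaussian state
with vacuum input fields. Let $0\prec\Pi_1\preceq\Pi_2$ and $0<T_1\le T_2$.
Denote by $Q_j$, $\Xi_j$, $F_j$ the penalty, the QEF and the transfer function
for $(\Pi_j,T_j)$. If $r:=\theta\|F_2\|_\infty^2<1$, then
\begin{equation}\label{main}
 \mu(r)\bE(Q_2-Q_1)\le\tfrac2\theta\ln\tfrac{\Xi_2}{\Xi_1}
 \le\tfrac1{1-r}\bE(Q_2-Q_1),
\end{equation}
and, provided $\Pi_1\ne\Pi_2$,
\begin{equation}\label{ratio}
 \mu(r)\le\frac{2(\Ups(F_2)-\Ups(F_1))}{\theta\,\Tr((\Pi_2-\Pi_1)\Sigma)}
 \le\frac1{1-r}.
\end{equation}
In particular, if $r\le r_*$, then $\Xi_1\le\Xi_2$ and $\Ups(F_1)\le\Ups(F_2)$.
\hfill$\square$
\end{thm}
\begin{pf}
To obtain (\ref{ratio}), apply (\ref{gdiff}) to
$G_j=\theta F_j(i\lambda)^*F_j(i\lambda)$ and integrate over $\lambda$, using
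(\ref{Upsf}) and $\|F_j\|_2^2=\Tr(\Pi_j\Sigma)$.

For (\ref{main}), let $\cP$, $\cL$ be the operators in (\ref{Xi}) for
$(\Pi_2,T_2)$. Those for $(\Pi_1,T_1)$ are $\cC\cP\cC^*$, $\cC\cL\cC^*$, where
$\cC$ restricts a function to $[0,T_1]$ and multiplies it by
$\Pi_1^{1/2}\Pi_2^{-1/2}$. The operator $\cC$ is a contraction.

Let $N_\pm$ be finite-rank spectral truncations of the square roots of
$\frac\theta2(\cP\pm i\cL)$, restricted to their ranges. Put $N:=[N_+\ \ N_-]$
and $\sigma:=\diag(I,-I)$. Then $N$ and $\cC N$ can be identified with matrices,
and $(\cC N)^*\cC N\preceq N^*N\preceq rI$. Thus (\ref{gdiff}) applies to
$f(N)-f(\cC N)$.

As the truncations are removed, $NN^*\to\theta\cP$ and
$N\sigma N^*\to i\theta\cL$ in trace norm, and the same holds after conjugation
by $\cC$. Fredholm determinants are continuous in this norm
\cite[Chapter~3]{S05}, as are entire functions of operators vanishing at zero.
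By (\ref{Xi}) and (\ref{f}), $f(N)\to2\ln\Xi_2$ and $f(\cC N)\to2\ln\Xi_1$. The
difference of traces in (\ref{gdiff}) tends to $\theta\bE(Q_2-Q_1)$.
\hfill$\blacksquare$
\end{pf}

For a classical system, the gradient of $-\ln\det(I-G)$ is $(I-G)^{-1}$, and
(\ref{main}) holds with $1$ in place of $\mu(r)$. Noncommutativity thus leaves
the upper bound unchanged and lowers the other one, eventually below zero.

\section{Convexity with respect to the transfer function}\label{sec:conv}

In the classical case, convexity in $F$ follows because the integrand is both
increasing and convex in $G$. This route is closed here, since $g$ is not convex
even for small $G$ (see Section~\ref{sec:ex}). Instead, the double integral in
(\ref{exp}) will be bounded from below by the following lemma. Its proof uses a
classical diagonalisation by Jacobi polynomials \cite{S75}.

\begin{lem}\label{lem:Han}
Let $\beta$ be a $C^1$ function on $[-1,1]$ with values in a finite-dimensional
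Hilbert space. Let $\cA$ be a self-adjoint operator on this space with
$0\preceq\cA\preceq\frac98I$. Then, with $w(u):=\frac16(1-u)(1+u)^2$,
\begin{equation}\label{Han}
 \int_{u+v>0}\!\langle\beta_v,\beta_u\rangle\rd u\rd v
 +\int_{-1}^1\!w(u)\|\beta_u'-\cA\beta_u\|^2\rd u\ge0 .
\end{equation}
\hfill$\square$
\end{lem}
\begin{pf}
It suffices to take $\beta$ to be a scalar polynomial and
$\cA=\alpha\in[0,\frac98]$. Let $(\cdot,\cdot)$ be the inner product with the
probability density $\frac{1+u}2$ on $[-1,1]$, and let $p_0,p_1,\ldots$ be its
orthonormal polynomials. The operators
\begin{gather*}
 \beta\mapsto\tfrac2{1+u}\int_{-u}^1\beta_v\rd v,\\
 \beta\mapsto-\tfrac2{1+u}(w\beta')'
 =-\tfrac13\big((1-u^2)\beta''+(1-3u)\beta'\big)
\end{gather*}
are symmetric and do not raise the degree, so each $p_j$ is an eigenfunction of
both. Comparison of leading coefficients gives the eigenvalues
$\frac{2(-1)^j}{j+1}$ and $\frac{j(j+2)}3$. Their sum is $2$ for $j=0$, zero for
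$j=1$, and at least $\frac{10}3$ for $j\ge2$. The corresponding quadratic forms
are the double integral in (\ref{Han}) and $\int w|\beta'|^2\rd u$.

Since $w'=(\frac13-u)\frac{1+u}2$, integration by parts gives
\[
 \int w|\beta'-\alpha\beta|^2\rd u
 \ge\int w|\beta'|^2\rd u-\alpha\big(\beta,(u-\tfrac13)\beta\big).
\]
The three-term recurrence begins with
\[
 (u-\tfrac13)p_0=\tfrac{\sqrt2}3p_1,\qquad
 (u-\tfrac13)p_1=\tfrac{\sqrt2}3p_0-\tfrac4{15}p_1+\tfrac{\sqrt6}5p_2 .
\]
Let $b_0$, $b_1$, $b_2$ be the norms of the components of $\beta$ along $p_0$,
along $p_1$, and orthogonal to both. As $u-\frac13\le\frac23$, the left-hand side
of (\ref{Han}) is at least
\[
 2b_0^2+\tfrac{10}3b_2^2-\alpha\big(\tfrac{2\sqrt2}3b_0b_1-\tfrac4{15}b_1^2
 +\tfrac{2\sqrt6}5b_1b_2+\tfrac23b_2^2\big).
\]
Here, $\frac{10}3-\frac23\alpha\ge\frac{31}{12}$. Minimisation over $b_0$, $b_2$
leaves at least
$\alpha\big(\frac4{15}-\alpha(\frac19+\frac{72}{775})\big)b_1^2$, which is
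nonnegative for $\alpha\le\frac98$.\hfill$\blacksquare$
\end{pf}

For $\theta\|F\|_\infty^2<1$, Lemmas~\ref{lem:var}, \ref{lem:grad} and dominated
convergence give the derivative of $\Ups$ in a direction
$\Delta\in\cH_2\cap\cH_\infty$:
\[
 \Ups'(F)[\Delta]=\tfrac\theta{2\pi}\Re\int_\mR
 \langle F(i\lambda)Y(\lambda),\Delta(i\lambda)\rangle\rd\lambda,
\]
where $Y(\lambda)$ is the matrix (\ref{Y}) for $N=\sqrt\theta F(i\lambda)$.

\begin{thm}\label{th:conv}
The functional $\Ups$ is strongly convex on the ball
$\{F\in\cH_2\cap\cH_\infty:\theta\|F\|_\infty^2\le\frac12\}$. More precisely, any
$F$, $\widehat F$ in this ball satisfy
\begin{equation}\label{strong}
 \Ups(\widehat F)\ge\Ups(F)+\Ups'(F)[\widehat F-F]
 +\tfrac\theta{30}\|\widehat F-F\|_2^2 .
\end{equation}
\hfill$\square$
\end{thm}
\begin{pf}
Let $\|N\|^2\le\frac12$, and let $\Delta$ be a matrix of the same size. By
Lemma~\ref{lem:var} with $E:=N^*\Delta+\Delta^*N$, the coefficient of $\eps^2$ in
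$f(N+\eps\Delta)$ is $S_1+S_2$, where
\[
 S_1:=\Tr(\Delta Y\Delta^*),\qquad
 S_2:=\int_{v<u}\Tr(R_-E_uR_+E_v)\rd u\rd v .
\]
We will show that
\begin{equation}\label{goal}
 S_2\ge-\tfrac{35}{44}S_1 .
\end{equation}
Since $\mu(\frac12)=\frac13$, Lemma~\ref{lem:grad} then gives
$S_1+S_2\ge\frac3{44}\|\Delta\|_\rF^2\ge\frac1{15}\|\Delta\|_\rF^2$. Taylor's
formula along a segment, together with (\ref{Upsf}), yields (\ref{strong}).

\emph{Step 1: a change of coordinates.} The matrix
\[
 C:=D\sigma D^*\sigma=\pi_+\re^{-2K}\pi_++\pi_-\re^{2K}\pi_-
\]
commutes with $\sigma$ and is therefore Hermitian. It stays nonsingular as $N$ is
scaled to zero, where it equals $I$. Hence $C\succ0$. The matrix
$M:=D^{-1}\sqrt C$ satisfies $M\pi_\pm M^*=R_\pm$, and so
$M\sigma M^*=R_+-R_-=\sigma$.

Replace $N$, $\Delta$ by $NM$, $\Delta M$. This leaves $H$ unchanged and turns
$K$, $E_u$ into $M^{-1}KM$, $M^*E_uM$. By (\ref{Gam}) and (\ref{R}), it turns $P$
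into
\[
 NRN^*=\tfrac H{\sinh H}\,\Omega\,\tfrac H{\sinh H}-k(H).
\]
Here, $\Omega\preceq(k(H)-\frac12I)^{-1}$ and $(h/\sinh h)^2=k^2-h^2$, with
$k=k(h)$. For $|h|\le\frac12$,
\[
 \tfrac{k^2-h^2}{k-1/2}-k=1-2h^2-\tfrac{(k-1)(1-4h^2)}{2k-1}\le1-2h^2 .
\]
From now on, $N$, $\Delta$, $G$, $K$, $E_u$ denote the new matrices. The
identities (\ref{calc}), (\ref{calc2}) still apply, and
\begin{equation}\label{new}
 NN^*\preceq I-2H^2,\qquad\|H\|\le\tfrac12 .
\end{equation}
With $\beta_u:=\pi_-E_u\pi_+$ and $E_{-v}=E_v^*$, the numbers $S_1$, $S_2$ take
the form
\begin{align*}
 S_1&=\int_0^1\big(\|\Delta\cosh(uK)\|_\rF^2
      -\|\Delta\sinh(uK)\|_\rF^2\big)\rd u,\\
 S_2&=\int_{u+v>0}\langle\beta_v,\beta_u\rangle\rd u\rd v .
\end{align*}

\emph{Step 2: a lower bound for $S_1$.} By (\ref{new}),
$\|N^*\varphi(H)N\|\le\max_{|h|\le1/2}(1-2h^2)|\varphi(h)|$. Also,
$\cosh x-1\le0.52x^2$ for $|x|\le\frac12$, and $(1-2h^2)|h|\le0.273$. Hence
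(\ref{calc}) gives
\[
 \|\tanh(uK)\|\le|u|,\qquad\|\cosh(uK)-I\|\le u^2/7,\qquad|u|\le1 .
\]
In terms of $n_u:=\|\Delta\cosh(uK)\|_\rF^2$, it follows that
\begin{gather}
 \|\Delta\sinh(uK)\|_\rF^2\le u^2n_u,\label{sinh}\\
 (1-\tfrac27u^2)\|\Delta\|_\rF^2\le n_u\le\re^{2u^2/7}\|\Delta\|_\rF^2 .
 \label{cosh}
\end{gather}
Therefore,
\begin{equation}\label{S1}
 S_1\ge\|\Delta\|_\rF^2\int_0^1(1-u^2)(1-\tfrac27u^2)\rd u
 =\tfrac{22}{35}\|\Delta\|_\rF^2 .
\end{equation}

\emph{Step 3: a lower bound for $S_2$.} We have
$N\pi_\pm N^*\preceq\frac12(I\pm H-2H^2)$ and
\[
 \tfrac12(1+h-2h^2)=\tfrac9{16}-(h-\tfrac14)^2
 \le\tfrac9{16}\re^{-\frac{16}9(h-\frac14)^2}.
\]
Multiplying by $\re^{2uh}$ and maximising over $h$, we get
\begin{equation}\label{a}
 \|\re^{uH}N\pi_\pm\|^2\le a(\pm u),\qquad
 a(u):=\tfrac9{16}\re^{u/2+9u^2/16}.
\end{equation}
In particular, $\|\pi_\pm G\pi_\pm\|\le\frac9{16}$. Thus the operator
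$\cA\beta:=\pi_-G\pi_-\beta+\beta\pi_+G\pi_+$ satisfies the assumption of
Lemma~\ref{lem:Han}.

From $\partial_uE_u=E_u\sigma G-G\sigma E_u$, we obtain
\[
 \beta_u'-\cA\beta_u
 =-(\pi_-G\pi_+)(\pi_+E_u\pi_+)-(\pi_-E_u\pi_-)(\pi_-G\pi_+).
\]
Since $0\preceq G\preceq I$, the block $\pi_-G\pi_+=\pi_-(G-\frac12I)\pi_+$ has
norm at most $\frac12$. Next,
\[
 E_u=N^*\re^{-uH}\Delta\re^{uK}+(\Delta\re^{-uK})^*\re^{uH}N .
\]
By (\ref{a}) and the Cauchy--Schwarz inequality, $\|\pi_\pm E_u\pi_\pm\|_\rF^2$
does not exceed
\[
 (a(u)+a(-u))\big(\|\Delta\re^{uK}\pi_\pm\|_\rF^2
 +\|\Delta\re^{-uK}\pi_\pm\|_\rF^2\big).
\]
Now sum over the two signs, and use the parallelogram law, (\ref{sinh}),
(\ref{cosh}) and $a(u)+a(-u)\le\frac98\re^{11u^2/16}$. This gives
\begin{align*}
 \|\beta_u'-\cA\beta_u\|_\rF^2
 &\le\tfrac12\sum_\pm\|\pi_\pm E_u\pi_\pm\|_\rF^2\\
 &\le(a(u)+a(-u))(1+u^2)n_u\\
 &\le\tfrac98\re^{u^2}(1+u^2)\|\Delta\|_\rF^2 .
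\end{align*}
Finally, $w(u)+w(-u)=\frac13(1-u^2)\le\frac13\re^{-u^2}$, so
Lemma~\ref{lem:Han} yields
\[
 S_2\ge-\tfrac38\|\Delta\|_\rF^2\int_0^1(1+u^2)\rd u
 =-\tfrac12\|\Delta\|_\rF^2 .
\]
Together with (\ref{S1}), this proves (\ref{goal}).\hfill$\blacksquare$
\end{pf}

\section{Global optimality of stationary points}\label{sec:glob}

The set (\ref{adm}) contains transfer functions of arbitrarily large gain, to
which Theorem~\ref{th:conv} does not apply. The next result covers all of them as
competitors.

\begin{thm}\label{th:glob}
Let $F\in\cH_2\cap\cH_\infty$ satisfy $\theta\|F\|_\infty^2\le\frac19$. Then
every admissible $\widehat F\ne F$ of the same size satisfies
\[
 \Ups(\widehat F)>\Ups(F)+\Ups'(F)[\widehat F-F].
\]
\hfill$\square$
\end{thm}
\begin{pf}
Fix $N$ with $\|N\|\le\frac13$. By (\ref{bounds}) and Lemma~\ref{lem:grad},
\[
 \|H\|\le\tfrac19,\qquad
 \tfrac{243}{244}I\preceq\Omega\preceq\tfrac98I,\qquad\|NY\|\le\tfrac38 .
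\]
In view of (\ref{Upsf}), it suffices to show that
\[
 \cB(\widehat N):=f(\widehat N)-f(N)-2\Re\langle NY,\widehat N-N\rangle>0
\]
for all admissible $\widehat N\ne N$. Hats will mark the matrices associated with
$\widehat N$.

\emph{Step 1: the case $\|\widehat H\|\le\frac9{16}$.} Put
$\Delta:=\widehat N-N$ and
\[
 L:=\widehat H-H=N\sigma\Delta^*+\Delta\sigma N^*+\Delta\sigma\Delta^* .
\]
Pairing this identity with $L$ and using $\|L\|\le\frac{97}{144}$ gives
$\|L\|_\rF^2\le\frac23\|L\|_\rF\|\Delta\|_\rF+\frac{97}{144}\|\Delta\|_\rF^2$.
Hence $\|L\|_\rF\le\frac54\|\Delta\|_\rF$.

With $\Omega$ fixed, let $\phi(Z):=\Tr(\Omega k(Z)+\ell(Z))$ for Hermitian $Z$.
Convexity of $-\ln\det$ and (\ref{f}) imply
\[
 f(\widehat N)-f(N)\ge\Tr(\Omega(\widehat P-P))-\phi(\widehat H)+\phi(H).
\]
The two sides agree to first order at $\widehat N=N$. Subtraction of their common
linear part gives
\begin{align}
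 \cB(\widehat N)\ge{}&\Tr(\Omega\Delta\Delta^*)
 -\phi'(H)[\Delta\sigma\Delta^*]\nonumber\\
 &-\big(\phi(H+L)-\phi(H)-\phi'(H)[L]\big).\label{Breg}
\end{align}
To estimate the derivatives of $\phi$, put $h_j:=h/(\pi j)$ and use
\begin{gather*}
 k(h)=1+\sum_{j\ge1}\big(2-\tfrac2{1+h_j^2}\big),\qquad
 \ell(h)=\sum_{j\ge1}\ln(1+h_j^2),\\
 \tfrac2{1+h_j^2}=\sum_\pm\tfrac1{1\pm ih_j},\qquad
 \ln(1+h_j^2)=\sum_\pm\ln(1\pm ih_j).
\end{gather*}
At Hermitian arguments, all the resolvents here are contractions, and
$\sum_{j\ge1}(\pi j)^{-2}=\frac16$. Differentiate the series once in the form of
the first line, and twice in the form of the second. For Hermitian $V$, $Z$, this
yields
\[
 |\phi'(H)[V]|\le\omega\|H\|\|V\|_1,\qquad
 |\phi''(Z)[L,L]|\le\omega\|L\|_\rF^2,
\]
where $\omega:=\frac23\|\Omega\|+\frac13\le\frac{13}{12}$. Substitution into
(\ref{Breg}) gives
\[
 \cB(\widehat N)\ge
 \big(\tfrac{243}{244}-\tfrac{13}{108}-\tfrac{13}{24}\cdot\tfrac{25}{16}\big)
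 \|\Delta\|_\rF^2\ge\tfrac1{40}\|\Delta\|_\rF^2 .
\]

\emph{Step 2: a lower bound for $f$.} Every admissible $\widehat N$ satisfies
$f(\widehat N)\ge\|\widehat N\|_\rF^2$. To see this, apply Hadamard's inequality
\cite{HJ13} to $k(\widehat H)-\widehat P$ in an eigenbasis of $\widehat H$. In
this basis, a diagonal entry $p$ of $\widehat P$ and the corresponding eigenvalue
$h$ satisfy $p\ge|h|$, whence
\begin{align*}
 \cosh h-p\sinhc h&=\re^{-|h|}-(p-|h|)\sinhc h\\
 &\le\re^{-|h|}(1-p+|h|)\le\re^{-p}.
\end{align*}

\emph{Step 3: the general case.} Let $\chi$ be the spectral projection of
$\widehat H$ for the eigenvalues of modulus greater than $\frac9{16}$. Put
$N_1:=(I-\chi)\widehat N$ and $N_2:=\chi\widehat N$. Both are admissible, since
the diagonal blocks of $k(\widehat H)-\widehat P$ are positive definite.
Fischer's inequality \cite{HJ13} for these blocks and Step~2 give
\[
 f(\widehat N)\ge f(N_1)+f(N_2)\ge f(N_1)+\|N_2\|_\rF^2 .
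\]
Consequently,
\begin{equation}\label{split}
 \cB(\widehat N)\ge\cB(N_1)+\|N_2\|_\rF^2-2\Re\langle\chi NY,N_2\rangle .
\end{equation}
The inequality $p\ge|h|$ shows that
$\|N_2\|_\rF^2\ge\frac9{16}\operatorname{rank}\chi$. Hence
$\|\chi NY\|_\rF\le\frac38\sqrt{\operatorname{rank}\chi}\le\frac12\|N_2\|_\rF$,
and $\cB(\widehat N)\ge\cB(N_1)$. By Step~1, $\cB(N_1)>0$ unless $N_1=N$. In that
case, $\chi N=0$ and $N_2\ne0$, so the right-hand side of (\ref{split}) is again
positive.\hfill$\blacksquare$
\end{pf}

Theorems~\ref{th:conv} and~\ref{th:glob} have the following immediate
consequence.

\begin{cor}\label{cor}
Let $\cF\subset\cH_2\cap\cH_\infty$ be convex. Suppose $F\in\cF$ satisfies
$\theta\|F\|_\infty^2\le\frac12$ and is stationary, in the sense that
$\Ups'(F)[\widehat F-F]\ge0$ for all $\widehat F\in\cF$. Then $F$ is the unique
minimiser of $\Ups$ over
$\{\widehat F\in\cF:\theta\|\widehat F\|_\infty^2\le\frac12\}$. If
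$\theta\|F\|_\infty^2\le\frac19$, then $F$ is the unique minimiser over all
admissible elements of $\cF$.\hfill$\square$
\end{cor}

In the measurement-based setting of \cite{VJP19}, the controller is a classical
linear system with no physical realizability constraint. If its order is
unrestricted, the Youla parameterisation \cite{YJB76} makes the closed-loop
transfer functions of stabilising controllers an affine set, and
Corollary~\ref{cor} applies. The stationarity required here is with respect to
the Youla parameter. It is a stronger condition than stationarity with respect to
the matrices of a controller of fixed order.

\section{Loss of monotonicity for one-mode and two-mode OQHOs}\label{sec:ex}

Let $\sigma=i\bJ$ and $G=\diag(x,y)$, with $0\le x,y<1$. Then $K^2=xyI_2$, and
(\ref{g}) becomes
\begin{align}
 g(x,y)&=-\ln\big(\cosh(2\sqrt{xy})-(x+y)\sinhc(2\sqrt{xy})\big)\nonumber\\
 &=-\ln(1-x)+\mu(x)y+O(y^2),\qquad y\to0 .\label{gxy}
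\end{align}
The coefficient $\mu(x)$ agrees with the quantum correction containing the factor
$I-\frac\theta3\Phi$, obtained in \cite[Section~5]{VPJ19b} for small $\theta$.
By Lemma~\ref{lem:grad}, this configuration is the worst one in any dimension.

The first line of (\ref{gxy}) also gives
\[
 g(a+b,a-b)=2a+\tfrac{\re^{4a}-1-4a}{4a^2}b^2+O(b^4).
\]
Its Hessian determinant in $(a,b)$ is $(-\frac{64}9+O(a))b^2+O(b^4)$. Thus $g$ is
not convex on $\{0\preceq G\preceq rI\}$ for any $r\in(0,1)$.

Now consider a damped cavity with $X=[q\ \ p]^\rT$, $\Theta=\frac12\bJ$,
$A=-I_2$, $B=I_2$ and $\Pi=\diag(1,\eps)$, where $0<\eps\le1$. Here,
$\theta_0=1$, $x=\theta/(1+\lambda^2)$ and $y=\eps x$. Since
$\mu(x)=\frac43-\frac23x-\frac1{3(1-x)}$, we obtain for $\theta<1$
\[
 \lim_{\eps\to0+}\partial_\eps\Ups
 =\tfrac1{4\pi}\int_\mR x\mu(x)\rd\lambda
 =\tfrac\theta{12}\Big(4-\theta-\tfrac1{\sqrt{1-\theta}}\Big).
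\]
This is negative at $\theta=0.9\,\theta_0$. At that level of risk sensitivity,
increasing a small penalty on the momentum lowers the QEF growth rate. A second
mode can concentrate the extra penalty at the worst frequency, which leads to the
exact constants.

\begin{thm}\label{th:sharp}
Fix $0<r<1$. Consider all two-mode OQHOs satisfying (\ref{ass}) and all distinct
weights $0\prec\Pi_1\preceq\Pi_2$, with $\theta=r/\|F_2\|_\infty^2$. The infimum
and supremum of the ratio in (\ref{ratio}) are $\mu(r)$ and $\frac1{1-r}$, so
neither constant in (\ref{main}) can be improved. If $r>r_*$, then one of these
examples has $\Xi_2<\Xi_1$ for all sufficiently large $T_1=T_2$. In that case,
$\Ups$ is also not convex on the ball $\theta\|F\|_\infty^2\le r$ of
$(2\times4)$ transfer matrices.\hfill$\square$
\end{thm}
\begin{pf}
Let $X=[q_1\ q_2\ p_1\ p_2]^\rT$, $\Theta=\frac12\bJ\otimes I_2$, $m=4$, and
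\[
 A=-I_2\otimes\begin{bmatrix}1&0\\2\sqrt\nu&\nu+\eta^2\end{bmatrix},\qquad
 B=I_2\otimes\begin{bmatrix}1&0\\\sqrt\nu&\eta\end{bmatrix},
\]
with $\nu>0$ and $\eta\ge0$. Then (\ref{PR}) holds, $A$ is Hurwitz, and
$\det(BJB^\rT)\ne0$ if $\eta>0$. Take
\[
 \Pi_1=\diag(1,0,0,0)+\eta I_4,\qquad\Pi_2=\Pi_1+\diag(0,0,0,\eps).
\]
For fixed $\eps,\nu>0$, the ratio in (\ref{ratio}) is continuous at $\eta=0$.
Indeed, the matrices $F_j^*F_j$ converge uniformly in $\lambda$ and are uniformly
$O((1+\lambda^2)^{-1})$, while $|g(G)|\le\Tr\,G/(1-r)$ by (\ref{gdiff}). It
therefore suffices to evaluate the ratio at $\eta=0$.

In that case, $q_1$ is driven only by $W_1$, and $p_2$ only by the conjugate
component $W_3$. The respective transfer functions are
\[
 \tau_1(s)=\tfrac1{s+1},\qquad\tau_2(s)=\tfrac{\sqrt\nu\,(s-1)}{(s+\nu)(s+1)} .
\]
For $\eps\le\nu$, we have $\|F_2\|_\infty=1$ and $\theta=r$. The integrands in
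(\ref{Upsf}) for the two weights are $g(x,0)$ and $g(x,y)$, where
\[
 x=\tfrac\theta{1+\lambda^2},\qquad y=\tfrac{\theta\eps\nu}{\nu^2+\lambda^2}.
\]
The ratio equals $\int(g(x,y)-g(x,0))\rd\lambda\big/\int y\,\rd\lambda$. By
(\ref{gxy}), (\ref{gdiff}) and dominated convergence, it tends, as $\eps\to0$, to
\[
 \int_\mR\mu\big(\tfrac r{1+\lambda^2}\big)
 \tfrac\nu{\pi(\nu^2+\lambda^2)}\rd\lambda .
\]
This integral converges to $\mu(r)$ as $\nu\to0$.

For the supremum, place the extra weight $\eps$ on $q_2$ instead of $p_2$. Then
$\theta=r/(1+\eps/\nu)$, the second integrand is $-\ln(1-x-y)$, and the same
limits give $\frac1{1-r}$. The claims about finite horizons follow because
$\frac1T\ln\Xi_j\to\Ups(F_j)$.

Finally, let $r>r_*$, and choose $\nu$, $\eps$ so that the ratio in the first
example is negative. The two transfer matrices
\[
 \begin{bmatrix}\tau_1&0&0&0\\0&0&\pm\sqrt\eps\,\tau_2&0\end{bmatrix}
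\]
lie in the ball and have the same cost $\Ups(F_2)$. Their midpoint has the larger
cost $\Ups(F_1)$.\hfill$\blacksquare$
\end{pf}

\section{Conclusion}\label{sec:conc}

We have shown that a heavier penalty can lower the QEF of a stable OQHO with
nondegenerate coupling to vacuum fields, in its invariant state. The infimum of
the ratios $\theta/\theta_0$ at which this happens is exactly $(3-\sqrt3)/2$. The
result follows from sharp bounds on the marginal cost of a penalty, which hold
for $\theta<\theta_0$ at every horizon and in every dimension.

We have also proved strong convexity of the frequency-domain rate for
$\theta\le\theta_0/2$, and global optimality of stationary points on convex sets
for $\theta\le\theta_0/9$. It remains open whether convexity persists up to the
monotonicity threshold, and how far the constant $1/9$ can be increased.

\end{document}
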